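# Estimating the Penalty in Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex regression is often regularized by bounding a Sobolev seminorm $J_p$ of the fit. The ideal bound is the seminorm of the unknown regression function $f_0$, and we determine how accurately it can be estimated. We consider Lipschitz convex functions on $[0,1]^d$, a uniform random design, and sub-Gaussian errors that may be heteroscedastic. Up to logarithmic factors, the minimax rate for $J_p(f_0)^p$ is $n^{-2/(d+5)}$ when $p$ is not an even integer, and a plug-in estimator attains it. When $p$ is even, the exponent increases by the factor $1+(d-1)/(p(d+5)+2)$. In particular, the rate for the Dirichlet energy is $n^{-(3d+11)/((d+5)(d+6))}$. For $p=\infty$, no estimator is uniformly consistent.

## 1 Introduction

In convex regression one observes
$$y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
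where $f_0$ is an unknown convex function on $\Omega=[0,1]^d$. Least squares over all convex functions gives very steep fits near the boundary (Ghosal and Sen, 2017; Liao et al., 2024). The fit is therefore often restrained through one of the seminorms
$$J_p(f)=\Big(\sum_{j=1}^d\int_\Omega|\partial_jf|^p\Big)^{1/p},\qquad J_\infty(f)=\max_j\|\partial_jf\|_\infty .$$

Lim (2025) compares three ways of doing this. Problem (A) adds $\lambda_nJ(f)$ to the mean squared residual, Problem (B) imposes $J(f)\le u_n$, and Problem (C) minimizes $J(f)$ under a bound on the residuals. The case made there for Problem (C) is that its parameter has an estimable target, the error variance. Problem (B) also has a target, $u_n=J(f_0)$. In Lim's experiments, where $p=\infty$, it is estimated by the penalty of a fitted function.

This raises the question of how well the target of Problem (B) can be estimated by any method. Write $I_p=J_p^p$. We show that the minimax error for $I_p(f_0)$ is $n^{-\alpha_p}$ up to logarithmic factors, where
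$$\alpha_p=\begin{cases}\dfrac{2}{d+5}\Big(1+\dfrac{d-1}{p(d+5)+2}\Big),&p=2,4,6,\dots,\\[2mm]\dfrac{2}{d+5},&\text{all other }p\in[1,\infty).\end{cases}\tag{1}$$

The exponents come from creases, that is, hypersurfaces across which the gradient jumps. Near a crease, a convex function can be changed by $w$ on a box with sides $w\times\sqrt w\times\dots\times\sqrt w$, and its gradient then changes by order one. This change is at the limit of detection when $nw^{(d+5)/2}\approx1$. The boxes along a crease have total volume $w$, which suggests the error $n^{-2/(d+5)}$.

For even $p$ the functional is a polynomial in $f_0$, so errors can be averaged across boxes. The gain is limited because each box may contain a sharper crease whose position and direction cannot be learned.

**Literature Review.** Bounds and penalties on the subgradient are studied by Balázs et al. (2015), Mazumder et al. (2019), Bertsimas and Mundru (2021), Liao et al. (2024), and Lim (2025). Sharp results on the risk of least squares appear in Kur et al. (2024), Wang (2026), and Cheng and Zhang (2026). These papers concern the function or its subgradient. We know of no minimax rate for $I_p(f_0)$ under convexity. For a monotone density, Mukherjee and Sen (2019) show that plug-in estimators of smooth integral functionals are efficient, but those functionals involve no derivative.

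Under smoothness assumptions, quadratic functionals are treated by Bickel and Ritov (1988) and Donoho and Nussbaum (1990). For a function with $\beta$ derivatives in $L_2$, their approach estimates $I_2$ at the rate $n^{-4(\beta-1)/(4\beta+d)}$ in the nonparametric range. A Lipschitz convex function has $3/2$ derivatives in the Nikolskii sense and in general no more. This gives $n^{-2/(d+6)}$, which is slower than (1) in every dimension.

The distinction between even and other powers, and the use of priors with matching moments, are due to Lepski et al. (1999) for $L_p$ norms of smooth functions; see also Cai and Low (2011) and Han et al. (2020). Corrections by higher-order U-statistics, and lower bounds through binary responses, follow Robins et al. (2008, 2009).

Our preliminary fit uses multiscale residual constraints, as in Dümbgen (2003) and Davies et al. (2009). Our cells are versions of Macbeath regions (Ewald et al., 1970). Proposition 2.1(c) is an analogue for functions of a bound of Arya et al. (2022), and we prove it by the exponential tilting used by Klartag (2006). The angular decomposition in Appendix B is of the kind used by Seeger et al. (1991), Candès and Donoho (2004), and Guo and Labate (2007).

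**Main Contributions of This Paper.**

1. *Upper bounds.* A plug-in estimator has error $O((\log n/n)^{2/(d+5)})$ for every finite $p$. For even $p$, a corrected estimator attains the larger exponent in (1).
2. *An approximation theorem.* For a convex function, the integral of a power of a derivative is determined to high accuracy by nearly collinear frequencies. Discarding all other frequency interactions gives the variance needed for $p=4,6,\dots$.
3. *Matching lower bounds.* The exponent (1) cannot be improved for any $p$ or $d$.

**Organization of This Paper.** Section 2 constructs the estimators and Section 3 states the main results. Section 4 tabulates the exponents, and Section 5 concludes. The proofs are in the appendices.

**Notation and Definitions.** We write $|\cdot|$ for Euclidean norm and for volume, $\mathbb B$ for the closed unit ball, and $e_1,\dots,e_d$ for the standard basis. The constants $c,C>0$ may change from line to line. They depend only on $d$, $p$, and the constant $K$ in A3 below. We fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\mathbb B$ and vanishes outside $2\mathbb B$. We put
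$$\delta_g(x,z)=g(x+z)+g(x-z)-2g(x),$$
$$\mathcal F_1=\{f:\Omega\to[-1,1]\mid f\text{ is continuous and convex},\ J_\infty(f)\le1\}.$$

## 2 Construction of the Estimators

The construction rests on two deterministic propositions. The first covers a set by cells on which a convex function is nearly affine.

Let $G=G_0+|x|^2/2$, where $G_0$ is convex and Lipschitz on $\mathbb R^d$. For $0<h\le1$, define the symmetric convex body
$$M(x,h)=\{z:\delta_G(x,z)\le h\}.$$
Since $\delta_G(x,\cdot)$ is convex and $|z|^2\le\delta_G(x,z)\le C|z|+|z|^2$,
$$ch\mathbb B\subset M(x,h)\subset\sqrt h\,\mathbb B,\qquad M(x,h)\subset2M(x,h/2).\tag{2}$$
If $g$ and $G-g$ are convex and $\ell$ is a supporting affine function of $g$ at $x$, then
$$0\le g-\ell\le h\quad\text{on }x+M(x,h).\tag{3}$$
Indeed, the values of $g-\ell$ at $x\pm z$ are nonnegative and sum to $\delta_g(x,z)$. By John's theorem, there is a centered ellipsoid $E(x,h)$ with $32E(x,h)\subset M(x,h)\subset32\sqrt d\,E(x,h)$.

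The following proposition is proved in Appendix A.

**Proposition 2.1.** *Let $Q$ be compact, and let $h:Q\to(0,1]$ take at most $N$ values. There are finitely many points $x_k\in Q$ and smooth functions $\psi_k\ge0$ with the following properties. Write $h_k=h(x_k)$ and $E_k=E(x_k,h_k)=T_k\mathbb B$, with $T_k$ linear.*

*(a) $\sum_k\psi_k\le1$, with equality on $Q$. The function $z\mapsto\psi_k(x_k+T_kz)$ vanishes outside $\mathbb B$ and has $C^2$ norm at most $CN^2$.*

*(b) No point lies in more than $CN$ of the sets $x_k+4E_k$.*

*(c) For every $h$, we have $\sum_{k:h_k=h}|E_k|^{-1}\le Ch^{-d}$.*

*Here $C$ depends only on $d$, $Q$, and the Lipschitz constant of $G_0$.*

The second proposition replaces a power of a derivative by a polynomial whose kernel has small norm. Its proof is in Appendix B.

**Proposition 2.2.** *Let $d\ge2$, let $l\ge2$ be an integer, and let $e$ be a unit vector. Let $\psi$ vanish outside $\mathbb B$ and have $C^2$ norm at most one. For every sufficiently small $s$ with $1/s$ a power of $4$, there is $H\in L_2(\mathbb R^{dl})$ such that*
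$$\|H\|_2^2\le Cs^{1-l(d+5)/2},\qquad\Big|\langle H,V^{\otimes l}\rangle-\int\psi\,(\partial_eV)^l\Big|\le Cs\log^C(1/s).$$
*The second bound holds for every $V$ that vanishes outside $2\mathbb B$ and is a difference of two convex $1$-Lipschitz functions on $\mathbb R^d$. Here $C$ depends only on $d$ and $l$.*

We now construct estimators of $\int_\Omega|\partial_1f_0|^p$, for $f_0\in\mathcal F_1$ and $X_i$ uniform on $\Omega$. The other coordinates are treated in the same way and the results are added. By splitting the data, we may assume that there are two independent samples of size $n$.

**Reflection.** Let $\Omega'=[-1,2]^d$. Let $\varrho(t)=|t|$ on $[-1,1]$ and $\varrho(t)=2-t$ on $[1,2]$, and put
$$F(x)=f_0(\varrho(x_1),\dots,\varrho(x_d)),\qquad\kappa(x)=\sum_j(|x_j|+|x_j-1|).$$
Replace each $X_i$ by one of its $3^d$ preimages, chosen at random. This gives a sample with uniform design on $\Omega'$ and regression function $F$.

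The function $F+\kappa$ is convex on $\Omega'$. Indeed, $f_0+x_j$ is nondecreasing in $x_j$, so substituting $|x_j|$ for $x_j$ preserves its convexity. The same applies at the faces $x_j=1$ and to several coordinates at once, so $F+\kappa$ is locally convex.

Let $\omega$ be the convolution of $1_\Omega$ with a product of even mollifiers supported in $[-1/4,1/4]$. Its values at the preimages of a point sum to one, so
$$\int_\Omega|\partial_1f_0|^p=\int\omega\,|\partial_1F|^p.$$

**The plug-in estimator.** Fix a finite $1/n$-net of $\mathcal F_1$ in the supremum norm and a large constant $C_0$. Using the first sample, let $\hat f$ be the first member of the net whose reflection $\hat F$ satisfies
$$\Big|\frac{3^d}{n}\sum_iy_i1_A(X_i)-\int_A\hat F\Big|\le C_0\sqrt{\frac{|A|\log n}{n}}\tag{4}$$
for all ellipsoids $A\subset\Omega'$ with $n|A|\ge\log n$. Put $\hat f=0$ if there is none. The plug-in estimator is $I_p(\hat f)$.

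**The cells.** Extend $\hat F+\kappa$ to a convex $C$-Lipschitz function on $\mathbb R^d$, and let $G_0$ be this extension plus $\kappa$. Let $h(x)$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ with
$$nh^2|M(x,h)|\ge\log n.$$
By (2), this function takes $O(\log n)$ values and tends to zero uniformly. Apply Proposition 2.1 with $Q=[-1/2,3/2]^d$.

Let $\ell_k'$ and $\ell_k''$ be supporting affine functions of $\hat F+\kappa$ and $\kappa$ at $x_k$. Put
$$\ell_k=\ell_k'-\ell_k'',\qquad\beta_k=\partial_1\ell_k,\qquad a_k=h_k|T_k^{-1}e_1|,\qquad e^k=\frac{T_k^{-1}e_1}{|T_k^{-1}e_1|},$$
$$\tilde\psi_k(z)=(\omega\psi_k)(x_k+T_kz),\qquad V_k(z)=\chi(z)\,\frac{(F-\ell_k)(x_k+T_kz)}{h_k}.$$
Of these objects, only $V_k$ is unknown.

**The corrected estimator.** Let $p$ be even and $d\ge2$. At $x_k+T_kz$ with $|z|<1$, we have $\partial_1F=\beta_k+a_k\partial_{e^k}V_k(z)$. The binomial theorem and an integration by parts give
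$$\int\omega(\partial_1F)^p=(1-p)\sum_k\beta_k^p\int\omega\psi_k-\int F\,\partial_1b+\sum_{l=2}^p\sum_kc_{kl}\int\tilde\psi_k\,(\partial_{e^k}V_k)^l,\tag{5}$$
where
$$b=p\,\omega\sum_k\psi_k\beta_k^{p-1},\qquad c_{kl}=\binom pl\beta_k^{p-l}a_k^l|\det T_k|.$$

The first term of (5) is known, and we estimate the others from the second sample. For $\int F\partial_1b$ we use $3^dn^{-1}\sum_iy_i\partial_1b(X_i)$.

For the last term, put $w=(\log n/n)^{2/(d+5)}$ and choose
$$s\asymp w^{(d-1)/(p(d+5)+2)}.\tag{6}$$
Let $H_{kl}$ be the kernel of Proposition 2.2 for $\tilde\psi_k$ and $e^k$, using linearity to remove the normalization of the weight. For an observation $Z=(X,y)$, let
$$z_k(Z)=T_k^{-1}(X-x_k),\qquad W_k(Z)=\frac{3^d\chi(z_k(Z))\,(y-\ell_k(X))}{h_k|\det T_k|}.$$
The $l$th summand in (5) is estimated by the U-statistic with kernel
$$\sum_kc_{kl}\,H_{kl}\big(z_k(Z_1),\dots,z_k(Z_l)\big)\prod_{i=1}^lW_k(Z_i).\tag{7}$$
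We add these estimates, sum over the coordinates, and truncate to $[0,d]$. The result is denoted by $\hat I_p$.

## 3 Main Results

We make the following assumptions.

- **A1.** $f_0\in\mathcal F_1$.
- **A2.** The pairs $(X_i,y_i)$ are iid, and $X_i$ is uniform on $\Omega$.
- **A3.** $\mathbb E[\varepsilon_i\mid X_i]=0$ and $\mathbb E[\exp(\varepsilon_i^2/K^2)\mid X_i]\le2$ for a fixed $K>0$.

The suprema below are over all distributions satisfying A1–A3, and $n$ is sufficiently large. Our first theorem gives the upper bounds. Its proof is in Appendix C.

**Theorem 3.1.**

*(a) For every $d\ge1$ and $1\le p<\infty$,*
$$\sup\mathbb E|I_p(\hat f)-I_p(f_0)|\le C(\log n/n)^{2/(d+5)}.$$

*(b) For every $d\ge2$ and every even $p$,*
$$\sup\mathbb E|\hat I_p-I_p(f_0)|\le Cn^{-\alpha_p}(\log n)^C.$$

For $d=1$ we have $\alpha_p=1/3$ for all $p$, so part (a) covers this case. The next theorem shows that the exponents are optimal. Its proof is in Appendix D.

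**Theorem 3.2.** *Let the infima be over all estimators.*

*(a) If $p$ is even, or if $d=1$ and $1\le p<\infty$, then*
$$\inf_{\hat I}\sup\mathbb E|\hat I-I_p(f_0)|\ge cn^{-\alpha_p}.$$

*(b) If $d\ge2$ and $p\in[1,\infty)$ is not an even integer, then*
$$\inf_{\hat I}\sup\mathbb E|\hat I-I_p(f_0)|\ge cn^{-\alpha_p}(\log n)^{-C}.$$

*(c) For every $d$, we have $\inf_{\hat J}\sup\mathbb E|\hat J-J_\infty(f_0)|=1/2$.*

**Remark 3.1.** For finite $p$, Theorem 3.1 gives a rule for Problem (B). Take $u_n^p$ to be the estimate plus $n^{-\alpha_p}(\log n)^{C+1}$. By Markov's inequality, $f_0$ is then feasible with probability tending to one, and $u_n^p$ exceeds its ideal value by at most twice this margin. By Theorem 3.2(c), no rule approximates the ideal value uniformly when $p=\infty$.

**Remark 3.2.** Assumption A3 lets the law of the error depend on $X_i$, and the lower bounds for $d\ge2$ and finite $p$ use this freedom. We do not claim them for the smaller model with iid errors. The upper bounds use the fact that the design density is known.

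## 4 Numerical Values of the Rates

Table 1 evaluates (1). The last two columns give the exponents of the classical theory for $p=2$, with $3/2$ and with $2$ derivatives.

**Table 1.** Exponent $\alpha$ in the rate $n^{-\alpha}$.

| $d$ | $p$ not even | $p=4$ | $p=2$ | $2/(d+6)$ | $4/(d+8)$ |
|---|---|---|---|---|---|
| 1 | 0.333 | 0.333 | 0.333 | 0.286 | 0.444 |
| 2 | 0.286 | 0.295 | 0.304 | 0.250 | 0.400 |
| 3 | 0.250 | 0.265 | 0.278 | 0.222 | 0.364 |
| 5 | 0.200 | 0.219 | 0.236 | 0.182 | 0.308 |
| 10 | 0.133 | 0.153 | 0.171 | 0.125 | 0.222 |

For estimating $f_0$ in $L_2$, the minimax rate under convexity equals the rate under two derivatives. For the penalty this is no longer so: $\alpha_2$ lies strictly between the two classical exponents for every $d$.

## 5 Conclusions

We have found the minimax exponent for the penalty of a convex regression function, for every $p$ and every dimension. For $d\ge2$, the plug-in rate can be improved by a power of $n$ exactly when $p$ is an even integer.

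Three questions remain open.

1. The logarithmic factors are not determined.
2. The rates for even $p$ may change if the design density is unknown or the errors are known to be identically distributed.
3. Our estimators are designed to identify the rates, and we make no claim about their computational cost. It would be useful to attain (1) starting from the solution of Problem (A), (B), or (C).

## Appendix A. Proof of Proposition 2.1

***Step 1:*** We show that
$$y\in x+\tfrac18M(x,h)\quad\Longrightarrow\quad\tfrac14M(x,h)\subset M(y,h)\subset4M(x,h).\tag{8}$$
If $y-x$ and $z$ lie in $\frac12M(x,h)$, then (3) gives $\delta_G(y,z)\le2h$, so $z/2\in M(y,h)$. This proves the first inclusion. Under the hypothesis of (8), it follows that $x-y\in\frac12M(y,h)$. Exchanging $x$ and $y$ gives the second inclusion.

***Step 2:*** We show that, for a fixed ball $A$,
$$\int_A|M(x,h)|^{-2}\,dx\le Ch^{-d}.\tag{9}$$
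For $\beta\in\mathbb R^d$, let $m(\beta)$ and $\Sigma(\beta)$ be the mean and covariance of the density proportional to $\exp\{(\beta\cdot y-G(y))/h\}$. The derivative of $m$ is the positive definite matrix $\Sigma/h$. By integration by parts, $\nabla G$ has mean $\beta$ under this density, so $|m(\beta)-\beta|\le C$. Thus $m$ is a diffeomorphism of $\mathbb R^d$, and $m^{-1}(A)$ lies in a fixed ball.

An isotropic log-concave density $g$ satisfies $|\log g(v)-\log g(0)|\le9d|v|$ for $|v|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Hence $c\,\Sigma(\beta)^{1/2}\mathbb B\subset M(m(\beta),h)$, and
$$|M(m(\beta),h)|^2\ge c\det\Sigma(\beta)=ch^d\det Dm(\beta).$$
The substitution $x=m(\beta)$ gives (9).

***Step 3:*** Choose the points successively. Let $x_k$ maximize $h$ over the points of $Q$ outside $\bigcup_{j<k}(x_j+\frac12E_j)$. The levels $h_k$ are then nonincreasing. If $j<k$ and the sets $x_j+4E_j$ and $x_k+4E_k$ share a point $y$, then (8) gives
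$$M(x_k,h_k)\subset4M(y,h_k)\subset4M(y,h_j)\subset16M(x_j,h_j).$$
Therefore $E_k\subset CE_j$. If $h_j=h_k$, we also have $E_j\subset CE_k$.

For small $c$, the sets $x_k+cE_k$ of one level are consequently disjoint, since an intersection would force $x_k\in x_j+\frac12E_j$. The selection therefore terminates. Comparing volumes shows that a point lies in at most $C$ sets $x_k+4E_k$ of each level, which is (b). Integrating $|M(\cdot,h)|^{-2}$ over the disjoint sets and using (8) and (9) gives (c).

Finally, put $\chi_k(x)=\chi(2T_k^{-1}(x-x_k))$ and $\psi_k=\chi_k\prod_{j<k}(1-\chi_j)$. Near a point of $x_k+E_k$, at most $CN$ factors differ from one, and each of them has $E_k\subset CE_j$. This proves (a). ∎

## Appendix B. Proof of Proposition 2.2

Put $r=\sqrt s$, $R=\log^3(1/s)$, and $u=\partial_eV$. In this proof, $\lesssim$ hides constants and powers of $\log(1/s)$. A quantity is *negligible* if it is smaller than every power of $s$. Write $V=G_1-G_2$, with $G_1$ and $G_2$ convex and $1$-Lipschitz. The supremum norm and total variation of $u$ are at most $C$.

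***Step 1:*** We define some Fourier multipliers. All frequency cutoffs are taken from the Gevrey class of order two, so their inverse transforms are bounded by $C\exp(-c|z|^{1/2})$.

Let $P$ be radial, equal to one on $\mathbb B$, and zero outside $2\mathbb B$. Let $P_\lambda$ have symbol $P(\xi/\lambda)$. We replace $\psi$ by $P_{1/(8r)}\psi$, which changes $\int\psi u^l$ by $O(s)$. The new $\psi$ is bounded in $L_2$ and $L_\infty$ and has spectrum in $|\xi|\le1/(4r)$.

For dyadic $\lambda\in[2/r,1/s]$, let $\Delta=P_\lambda-P_{\lambda/2}$. Write $P(\xi)-P(2\xi)=\sum_{i=1}^dq_i(\xi)$, with $q_i$ even and supported where $1/2\le|\xi|\le2$ and $|\xi_i|\ge c$. Let $\varphi$ be supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\varphi(t-m)=1$. Then $\Delta$ is the sum of the nonzero operators with symbols
$$q_i(\xi/\lambda)\prod_{j\ne i}\varphi(\lambda r\xi_j/\xi_i-m_j).$$
We denote these operators by $\Delta_\theta$, where the label $\theta$ also stands for the unit vector along $e_i+\sum_{j\ne i}m_je_j/(\lambda r)$. The symbol of $\Delta_\theta$ is supported within $C/r$ of the line $\mathbb R\theta$. A spherical cap of radius $1/(\lambda r)$ contains at most $C$ labels.

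For a unit vector $\nu$, let $\xi^\perp$ be the component of $\xi$ orthogonal to $\nu$. Let $S_\nu$ and $\tilde S_\nu$ have symbols $P(r\xi^\perp)$ and $P(r\xi^\perp/C_1)$, where $C_1$ is a large constant. Both are convolutions with even signed measures on $\nu^\perp$, of mass one and scale $r$.

Call an operator *$\nu$-local* if it is convolution with a measure of bounded total variation, all but a negligible part of which lies in the plate
$$\{z:|z\cdot\nu|\le R/\lambda,\ |z|\le Rr\}.$$
The following operators, and compositions of boundedly many of them, are $\nu$-local:

- $S_\nu$;
- any operator whose symbol is a fixed cutoff function of $\xi/\lambda$;
- $\Delta_\theta$ and $\tilde S_\theta$, when the lines $\mathbb R\theta$ and $\mathbb R\nu$ form an angle $O(1/(\lambda r))$.

For $\Delta_\theta$, this follows by using the coordinates $\xi_i/\lambda$ and $r\xi_j-m_j\xi_i/\lambda$. In these coordinates its symbol has uniformly bounded support and uniform Gevrey bounds.

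***Step 2:*** We define $H$. Since $u$ has bounded variation,
$$\int\psi u^l=\int\psi(P_{1/r}u)^l+\sum_\lambda\int\psi\big\{(P_\lambda u)^l-(P_{\lambda/2}u)^l\big\}+O(s).$$
Each difference in braces is a sum of $l$ products $\Delta u\cdot v_2\cdots v_l$, with $v_i\in\{P_\lambda u,P_{\lambda/2}u\}$. Replace each such product by
$$\sum_\theta\Delta_\theta u\cdot\tilde S_\theta v_2\cdots\tilde S_\theta v_l,$$
and drop the $O(s)$ term. The resulting expression defines $\langle H,V^{\otimes l}\rangle$.

The Fourier transform of the part of $H$ at scale $\lambda$ is bounded by $C\lambda^l|\hat\psi(\xi_1+\dots+\xi_l)|$. It vanishes unless every $\xi_i$ has length at most $2\lambda$ and lies within $C/r$ of $\mathbb R\xi_1$. Integrating first in $\xi_l$, we bound its squared norm by
$$C\lambda^{2l}\lambda^d(\lambda r^{1-d})^{l-2}.$$
These bounds increase geometrically and equal $Cs^{1-l(d+5)/2}$ at $\lambda=1/s$. The initial term has squared norm at most $Cr^{-2l-d(l-1)}$, which is smaller. This proves the bound on $\|H\|_2$.

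***Step 3:*** Fix $\lambda$. The error of one replacement is $D(u,v_2,\dots,v_l)$, where
$$D(v_1,\dots,v_l)=\int\psi\,\Delta v_1\prod_{i\ge2}v_i-\sum_\theta\int\psi\,\Delta_\theta v_1\prod_{i\ge2}\tilde S_\theta v_i.$$
It remains to show that this error is $\lesssim r^2$. For functions in $L_2\cap L_\infty$, with $v_2,\dots,v_l$ having spectrum in $2\lambda\mathbb B$, the form $D$ has three properties.

(i) *It vanishes if all but one of its arguments have spectrum within $2/r$ of a common line $\mathbb R\nu$.* In the Fourier representation of $D$, the frequencies sum to $O(1/r)$, so all of them lie within $C/r$ of $\mathbb R\nu$. If $\xi_1$ is in the support of $\Delta_\theta$, then $|\xi_1|\ge\lambda/2$, and the angle between $\mathbb R\theta$ and $\mathbb R\nu$ is $O(1/(\lambda r))$. For large $C_1$, the symbol of $\tilde S_\theta$ then equals one at every $\xi_i$.

(ii) *It vanishes if $v_2,\dots,v_l$ have spectrum in $|\xi|\le\lambda/(4l)$.* In this case the frequencies cannot sum to a point of the spectrum of $\psi$.

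(iii) *If $v_2$ has spectrum in $|\xi|\ge\lambda/(8l)$, then*
$$|D(v_1,\dots,v_l)|\le C\|v_1\|_2\|v_2\|_2\prod_{i\ge3}\|v_i\|_\infty.$$
This follows from the Cauchy–Schwarz inequality and Plancherel's theorem, because the symbols of the $\Delta_\theta$, and those of the $\tilde S_\theta$, have bounded overlap in that region.

Split each $v_i$, $i\ge2$, into $P_{\lambda/(8l)}u$ and a remainder. By (ii) and symmetry, it suffices to bound $D_0(v,v)$, where
$$v=(P_{2\lambda}-P_{\lambda/(16l)})u,\qquad D_0(g,g')=D(g,A_2g',A_3u,\dots,A_lu).$$
Here the symbols of the $A_i$ are fixed cutoff functions of $\xi/\lambda$ that vanish for $|\xi|>2\lambda$. The symbol of $A_2$ also vanishes for $|\xi|<\lambda/(8l)$.

***Step 4:*** We choose cells adapted to $\lambda$. Let $G=G_1+G_2+|x|^2/2$. For $x\in3\mathbb B$, let $h(x)$ be the smallest dyadic $h$ for which $M(x,h)$ contains $(256\sqrt d\,R/\lambda)\mathbb B$. By (2),
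$$s^2\le h(x)\le CR/\lambda.$$
Apply Proposition 2.1. There are $O(\log(1/s))$ levels and at most $s^{-C}$ cells, so negligible errors can be summed over the cells.

Let $b_{k1}\le b_{k2}\le\cdots$ be the semiaxes of $E_k$, and let $\nu_k$ be the direction of the shortest one. Minimality of $h_k$ and (2) give $8R/\lambda\le b_{k1}\le CR/\lambda$. Put
$$\tau_k=\frac{r^2\lambda^2h_k^2|E_k|}{b_{k2}^2}.$$
All semiaxes are at most $\sqrt{h_k}$, so $|E_k|^2\le Cb_{k1}^2b_{k2}^2h_k^{d-2}$. Proposition 2.1(c) therefore gives
$$\sum_k\tau_k\lesssim r^2\sum_k\frac{h_k^d}{|E_k|}\lesssim r^2.\tag{10}$$
Call a cell *wide* if $b_{k2}\ge8Rr$. For a wide cell, the plate of direction $\nu_k$ is contained in $E_k$.

***Step 5:*** For wide cells, put $S_k=S_{\nu_k}$ and $g_k=S_k(\psi_kv)$. Let $g_0=v-\sum_{\text{wide}}g_k$. We show that
$$\|g_0\|_2^2\lesssim r^2,\qquad\|g_0\|_\infty\lesssim1.\tag{11}$$

By (3), each of $G_1$ and $G_2$ is within $h_k$ of an affine function on $x_k+32E_k$. By convexity, there is thus an affine $\ell$ such that, on $x_k+4E_k$,
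$$|V-\ell|\le Ch_k,\qquad|\nabla^\perp(V-\ell)|\le Ch_k/b_{k2},$$
where $\nabla^\perp$ is the gradient along $\nu_k^\perp$.

The function $v$ is the convolution of $V$ with a kernel that annihilates affine functions. This kernel has $L_1$ norm $O(\lambda)$ and negligible tails outside $(R/\lambda)\mathbb B$. Hence
$$|\psi_kv|\lesssim\lambda h_k\lesssim1,\qquad|\nabla^\perp(\psi_kv)|\lesssim\lambda h_k/b_{k2}.\tag{12}$$

For a cell that is not wide, (12) gives $\|\psi_kv\|_2^2\lesssim\tau_k$. For a wide cell, it gives $|(1-S_k)(\psi_kv)|\lesssim r\lambda h_k/b_{k2}$. This last function is negligible in $L_2\cap L_\infty$ outside $x_k+2E_k$, so its squared $L_2$ norm is also $\lesssim\tau_k$. Finally, $v$ is negligible in $L_2\cap L_\infty$ outside $3\mathbb B$. Now (11) follows from Proposition 2.1(b) and (10).

***Step 6:*** Write
$$D_0(v,v)=D_0(g_0,g_0)+\sum_{\text{wide}}\{D_0(g_k,v)+D_0(g_0,g_k)\}.$$
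The first term is $\lesssim r^2$ by (iii) and (11).

Consider $D_0(g_k,v)$ or $D_0(g_0,g_k)$. If every $A_iu$ with $i\ge3$ is replaced by $S_kA_iu$, the result is zero by (i). Each of the two expressions is therefore a sum of $l-2$ terms having one argument $(1-S_k)A_iu$.

The spectrum of $g_k$ lies within $2/r$ of $\mathbb R\nu_k$. Thus only $O(1)$ labels $\theta$ contribute to these terms, all at angle $O(1/(\lambda r))$ from $\mathbb R\nu_k$. The remaining factors are $\lesssim1$ in supremum norm. Each term is consequently bounded, up to logarithms, by $O(1)$ integrals of the form
$$\lambda\int|U(\psi_kv)|\,|U'(1-S_k)V|,$$
where $U$ and $U'$ are $\nu_k$-local. By (12), up to a negligible error, such an integral is
$$\lesssim\lambda^2h_k\int_{x_k+3E_k}|(1-S_k)V|.\tag{13}$$

Since the kernel of $S_k$ is even and has mass one, $(1-S_k)V(x)$ is the integral of $-\frac12\delta_V(x,z)$ against this kernel. Moreover, $|\delta_V|\le\delta_G$.

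Let $\phi\ge0$ be a smooth cutoff adapted to $E_k$, equal to one on $x_k+3E_k$ and zero outside $x_k+4E_k$. Let $\ell$ support $G$ at $x_k$. For $z\perp\nu_k$ with $|z|\le Rr$, (3) gives
$$\int\phi(x)\,\delta_G(x,z)\,dx=\int\delta_\phi(x,z)\,(G-\ell)(x)\,dx\le\frac{Ch_k|E_k||z|^2}{b_{k2}^2}.$$
Larger $z$ contribute a negligible amount. Thus (13) is $\lesssim\tau_k$, and (10) gives $|D_0(v,v)|\lesssim r^2=s$. Summing over the $O(\log(1/s))$ values of $\lambda$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

In this proof, $\lesssim$ hides constants and powers of $\log n$, and $w=(\log n/n)^{2/(d+5)}$.

***Step 1:*** We control $F$ on the cells. The ellipsoids in $\Omega'$ can be placed in $n^C$ brackets $A_-\subset A\subset A_+$ with $|A_+\setminus A_-|\le1/n$. Apply Bernstein's inequality to $y_i1_{A_-}(X_i)$ and to $|y_i|1_{A_+\setminus A_-}(X_i)$, and take a union bound. For large $C_0$, the member of the net nearest to $f_0$ satisfies (4) with probability at least $1-1/n$.

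The complementary event adds at most $d/n$ to the risk. We condition on a first sample in the good event. Then
$$\Big|\frac1{|A|}\int_A(F-\hat F)\Big|\le C\sqrt{\frac{\log n}{n|A|}}\tag{14}$$
for every ellipsoid in (4). By (2) and the definition of $h_k$,
$$|E_k|\asymp\frac{\log n}{nh_k^2}=\frac{w^{(d+5)/2}}{h_k^2}.\tag{15}$$

The function $U=F+\kappa-\ell_k'$ is convex. By (3), (14), and (15), its average over $x+4E_k$ is $O(h_k)$ for every $x\in x_k+28E_k$. Jensen's inequality gives $U\le Ch_k$ on $x_k+28E_k$. For $x\in x_k+4E_k$, averaging
$$U(x)\ge2U(x+z)-U(x+2z)$$
over $z\in4E_k$ gives $U(x)\ge-Ch_k$. Together with (3), this yields
$$|F+\kappa-\ell_k'|+|\kappa-\ell_k''|+|F-\hat F|\le Ch_k\quad\text{on }x_k+4E_k.\tag{16}$$

***Step 2:*** We bound sums over the cells. By (2), $a_k\le C$. The projection of $E_k$ along $e_1$ has $(d-1)$-dimensional volume $\asymp a_k|E_k|/h_k$, and this volume is at most $Ch_k^{(d-1)/2}$. With (15), we obtain
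$$a_k|E_k|\le C\min\{h_k^{(d+1)/2},\,w^{(d+5)/2}h_k^{-2}\}\le Cw^{(d+1)/2}.$$
Proposition 2.1(c) then gives
$$\sum_{h_k=h}a_k^2|E_k|\le C\min\{h,\,w^{d+5}h^{-d-4}\},\qquad\sum_{h_k=h}a_k|E_k|\le Cw^{d+5}h^{-d-4}.$$
Put $v_k=a_k^2|E_k|$. Summing over dyadic $h$, we get
$$\sum_kv_k\le Cw,\qquad\sum_kv_k^2\le Cw^{(d+3)/2},\qquad\sum_{h_k>w}a_k|E_k|\le Cw.\tag{17}$$

***Step 3:*** We prove (a). Let $f$ and $g$ be convex and $1$-Lipschitz on $[0,1]$. The function $q=p\,\mathrm{sgn}(g')|g'|^{p-1}$ is monotone and bounded by $p$. Convexity of $|\cdot|^p$ and integration by parts give
$$\int|f'|^p-\int|g'|^p\ge\int q\,(f-g)'\ge-4p\|f-g\|_\infty.$$
The same holds with $f$ and $g$ exchanged. Applying this on lines parallel to $e_1$, we obtain
$$\Big|\int_\Omega|\partial_1\hat f|^p-\int_\Omega|\partial_1f_0|^p\Big|\le4p\int\sup_{x_1}|\hat f-f_0|(x_1,x')\,dx'.$$
By (16), the cells with $h_k\le w$ together contribute at most $Cw$. Any other cell contributes at most $Ch_k$ times the volume of its projection, hence at most $Ca_k|E_k|$. Part (a) follows from (17).

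***Step 4:*** We bound the bias in (b). By (16), $V_k=\chi U_1-\chi U_2$, where $U_1$ and $U_2$ are convex and bounded by $C$ on $4\mathbb B$. They are therefore $C$-Lipschitz on $3\mathbb B$. The distributional Hessian of $\chi U_i$ is at least $-CI$, so $\chi U_i+C\sqrt{1+|z|^2}$ is convex and Lipschitz on $\mathbb R^d$ for large $C$.

Thus Proposition 2.2 applies to $V_k/C$. Also, $|\beta_k|\le C$, so $|c_{kl}|\le Cv_k$ for $l\ge2$.

For $g\in L_2$, a change of variables, A3, and (15) give
$$\mathbb E[W_kg(z_k)]=\int V_kg,\qquad\mathbb E[W_k^2g(z_k)^2]\le\frac{C\|g\|_2^2}{h_k^2|E_k|}\le Cn\|g\|_2^2.\tag{18}$$
Hence (7) has mean $\sum_kc_{kl}\langle H_{kl},V_k^{\otimes l}\rangle$. The estimator of the linear term is unbiased. Before truncation, the total bias is therefore
$$\lesssim s\sum_kv_k\lesssim sw.$$

***Step 5:*** We bound the variance. On the support of $\omega$ we have $\sum_k\partial_1\psi_k=0$, so
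$$\sum_k\beta_k^{p-1}\partial_1\psi_k=\sum_k\{\beta_k^{p-1}-(\partial_1F)^{p-1}\}\,\partial_1\psi_k.$$
On the $k$th cell, $|\beta_k-\partial_1F|\le Ca_k$ and $|\partial_1\psi_k|\lesssim a_k/h_k$. By Proposition 2.1(b), (15), and (17), the linear term has variance at most
$$\frac Cn\|\partial_1b\|_2^2\lesssim\frac1n+\sum_k\frac{a_k^4|E_k|}{nh_k^2}\lesssim\frac1n+\sum_kv_k^2\lesssim w^{(d+3)/2}.$$

By Hoeffding's variance formula, a U-statistic of order $l$ has variance at most $C\sum_{i=1}^ln^{-i}\zeta_i$. Here $\zeta_i$ is the largest second moment of the conditional expectation of the kernel given $i$ of its arguments.

In the $k$th summand of (7), integrating out an argument pairs $H_{kl}$ with $V_k$, and $\|V_k\|_2\le C$. By (18), the conditional expectation given $i$ arguments has second moment at most $Cn^ic_{kl}^2\|H_{kl}\|_2^2$. It vanishes unless the $i$ design points lie in $x_k+2E_k$. By Proposition 2.1(b), the variance of the U-statistic is thus
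$$\lesssim\sum_kc_{kl}^2\|H_{kl}\|_2^2\lesssim w^{(d+3)/2}s^{1-p(d+5)/2}.$$
By (6), the last expression is of order $(sw)^2$. Truncation does not increase the error, and $sw\lesssim n^{-\alpha_p}$. This proves (b). ∎

## Appendix D. Proof of Theorem 3.2

***Step 1:*** We first treat (c) and the case $d=1$. Compare $f=0$ with $f=(w-x_1)_+$, under Gaussian errors with a small fixed variance. The Kullback–Leibler divergence is at most $Cnw^3$. The values of $J_\infty$ differ by one, and those of $I_p$ differ by $w$.

Letting $w\to0$ gives the lower bound in (c), and the constant estimator $1/2$ attains it. Taking $w=cn^{-1/3}$ gives (a) for $d=1$.

***Step 2:*** From now on, let $d\ge2$ and $w=n^{-2/(d+5)}$, and write $x=(x_1,x')$. Let $B$ be the convex function with $B(0)=0$ whose derivative equals $-1$, $t+1$, $t+2$, and $4$ on $(-\infty,-1)$, $(-1,0)$, $(0,1)$, and $(1,\infty)$, respectively. Put
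$$f_*(x)=c_0\Big\{wB\Big(\frac{x_1-1/2}{w}\Big)+\frac{|x'|^2}{2}\Big\}.$$

Choose $m\asymp w^{-(d-1)/2}$ disjoint boxes in $\Omega$ of the form
$$\{(1/2+wz_1,\ x_j'+\sqrt w\,z'):z\in[-1,1]^d\}.$$
We obtain $f$ by adding to $f_*$ a term $c_0w\phi_j(z)$ on the $j$th box.

Every $\phi$ used below is supported in $[-1,1]\times(-1,1)^{d-1}$, is $C$-Lipschitz, and makes $B(z_1)+|z'|^2/2+\phi(z)$ convex. Then $f$ is locally convex, and $f\in\mathcal F_1$ for small $c_0$.

Let $\sigma=K/4$ and $y_i=f_*(X_i)+\sigma Y_i$, where $Y_i\in\{-1,1\}$ has conditional mean $(f-f_*)(X_i)/\sigma$. The regression function is $f$, and A3 holds. We may take the sample size to be Poisson with mean $2n$, at a cost of $O(e^{-cn})$ in the lower bound. The data in different boxes are then independent.

In one box, the likelihood ratio of $\phi$ to zero is $L_\phi=\prod_i(1+Y_ic_0w\phi/\sigma)$, with $\phi$ evaluated at the design points. Under the null law,
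$$\mathbb E_*[L_\phi L_{\tilde\phi}]=\exp(\gamma\langle\phi,\tilde\phi\rangle),\qquad\gamma=2c_0^2/\sigma^2.\tag{19}$$

***Step 3:*** We compare two priors. Let $\mu_0$ and $\mu_1$ be probability measures on $[-1,1]$ with the same moments of degree less than $k$. Let $\pi_a$, $a\in\{0,1\}$, be the law of
$$\phi=\phi^0+\sum_\iota\xi_\iota\eta_\iota.$$
Here the $\xi_\iota$ are iid with law $\mu_a$. They are independent of the functions $(\phi^0,(\eta_\iota))$, whose law does not depend on $a$. Under the $a$th prior, the $\phi_j$ are independent. Each is zero with probability $1/2$ and is otherwise drawn from $\pi_a$.

In one box, both mixture likelihood ratios are at least $1/2$. By (19), the chi-squared divergence between the two mixtures is at most
$$\mathcal D=\iint e^{\gamma\langle\phi,\tilde\phi\rangle}\,d(\pi_1-\pi_0)(\phi)\,d(\pi_1-\pi_0)(\tilde\phi).$$
Change the laws of the $\xi_\iota$ from $\mu_0$ to $\mu_1$ one at a time, and expand the exponential in the variable being changed. The terms of degree less than $k$ cancel, and the exponent is uniformly bounded. Hence
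$$\mathcal D\le\frac{C\gamma^k}{k!}\max_a\sum_\iota\mathbb E|\langle\eta_\iota,\tilde\phi\rangle|^k,\tag{20}$$
where $\tilde\phi\sim\pi_a$ is independent of the $\eta_\iota$, and $C$ does not depend on $k$.

Under either prior, $I_p(f)$ has standard deviation at most
$$C\sqrt m\,w^{(d+1)/2}\le Cw^{1+(d-1)/4}.\tag{21}$$
Suppose that $m\mathcal D$ is at most a small constant, and that the prior means of $I_p(f)$ differ by an amount $\Gamma$ of larger order than (21). The two laws of the data are then within $1/4$ in total variation. By Chebyshev's inequality, an estimator with risk less than $c\Gamma$ would give a test whose two error probabilities sum to less than $3/4$. This is impossible, so the minimax risk is at least $c\Gamma$.

***Step 4:*** We prove (b). Let $\zeta\ge0$ be a nonzero smooth function supported in $(-1,1)^{d-1}$, with small $C^2$ norm. Take
$$\phi(z)=\xi\,(1-|z_1|)_+\,\zeta(z').$$
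The convexity requirement holds because $B'$ has unit jumps at $-1,0,1$ and $B''=1$ between them. With $k=\lceil\log n\rceil$, (20) gives $m\mathcal D\le mC^k/k!\to0$.

One box contributes $c_0^pw^{(d+1)/2}\Theta(\xi)$ to $\int|\partial_1f|^p$, where
$$\Theta(\xi)=\int_{[-1,1]^{d-1}}\Big\{\int_0^1|t+\xi\zeta|^p\,dt+\int_2^3(t-\xi\zeta)^p\,dt\Big\}dz'=\Theta_0(\xi)-c\,\mathrm{sgn}(\xi)|\xi|^{p+1}.$$
Here $\Theta_0$ is smooth on $[-1,1]$ and $c>0$. The contribution of the other derivatives varies with $\xi$ by only $O(\sqrt w\,w^{(d+1)/2})$.

Since $p$ is not an even integer, $\mathrm{sgn}(\xi)|\xi|^{p+1}$ is not a polynomial. Fix an integer $j\ge p+2$. There is a finite signed measure $\vartheta$ on $[-1,1]$ that annihilates polynomials of degree less than $j$ but not this function.

Let $q$ be the best uniform approximation to $\Theta$ of degree less than $k$. By Markov's inequality for polynomials, $\|q^{(j)}\|_\infty\le Ck^{2j}$. Taylor's theorem therefore gives, for $0<\tau\le1$,
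$$C\|\Theta-q\|_\infty\ge\Big|\int(\Theta-q)(\tau\xi)\,d\vartheta(\xi)\Big|\ge c\tau^{p+1}-C\tau^jk^{2j}.$$
Taking $\tau$ to be a small multiple of $k^{-2j}$ gives $\|\Theta-q\|_\infty\ge ck^{-C}$.

By the Hahn–Banach theorem, there are $\mu_0,\mu_1$ with the required moments and $\int\Theta\,d(\mu_1-\mu_0)=2\|\Theta-q\|_\infty$. Since $mw^{(d+1)/2}\asymp w$, we get $\Gamma\ge cw(\log n)^{-C}$. This proves (b).

***Step 5:*** For (a), let $p$ be even. We place a thin crease at random inside each box. Put $k=p$, and choose $\mu_0,\mu_1$ with $\int\xi^p\,d(\mu_1-\mu_0)>0$. Let
$$s=c_1w^{(d-1)/(p(d+5)+2)}.$$
We use the function $\zeta$ of Step 4 and three further fixed functions:

- a smooth convex $\rho$, with $\rho''$ compactly supported and $\rho''\ge1$ on $[-1,1]$;
- a function $\eta$ of small $C^2$ norm that is the $(d+2)$th derivative of a nonzero smooth function supported in $(-1,1)$;
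- a smooth $\chi_0\ge0$ supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$.

Let $z_\iota'$ be the centers of $\asymp s^{-(d-1)/2}$ disjoint cubes of side $2\sqrt s$ in $[-1/2,1/2]^{d-1}$. Draw $(u,v)\in\mathbb R^{d-1}\times\mathbb R$ uniformly from $[-1/(4d),1/(4d)]^d$, and put $t=z_1-u\cdot z'-v$. Define
$$\phi^0(z)=c_2\,\chi_0(z)\,s\rho(t/s),\qquad\eta_\iota(z)=c_2\,s\,\eta(t/s)\,\zeta\Big(\frac{z'-z_\iota'}{\sqrt s}\Big).$$
The $\eta_\iota$ have disjoint supports, on which $\chi_0=1$.

We check convexity. The Hessian of $\phi^0$ is at least $-Cc_2I$, which suffices outside these supports when $c_2$ is small. On the support of $\eta_\iota$, use the coordinates $\mathsf x_1=t/s$ and $\mathsf x'=(z'-z_\iota')/\sqrt s$. Up to an affine function, $(|z'|^2/2+\phi)/s$ becomes
$$|\mathsf x'|^2/2+c_2\rho(\mathsf x_1)+c_2\xi_\iota\eta(\mathsf x_1)\zeta(\mathsf x').$$
This is convex because $\eta\zeta$ has small $C^2$ norm.

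Given $(u,v)$, one box contributes to $I_p(f)$ a constant plus a sum of polynomials of degree $p$, one in each $\xi_\iota$. Since $p$ is even, each partial derivative adds a nonnegative amount to the leading coefficient. The derivative $\partial_1$ alone adds at least $c(ws)^{(d+1)/2}$. The lower moments of $\mu_0$ and $\mu_1$ agree, so
$$\Gamma\ge c\,m\,s^{-(d-1)/2}(ws)^{(d+1)/2}\asymp ws.$$
This is of larger order than (21).

***Step 6:*** It remains to bound (20). Let $\tilde\phi$ have parameters $(\tilde u,\tilde v)$ and $\tilde\xi_\iota$. In the coordinates of Step 5, its crease variable is $\tilde t/s=\mathsf x_1-\alpha\cdot\mathsf x'-\beta$, where
$$\alpha=\frac{\tilde u-u}{\sqrt s},\qquad\beta=\frac{(\tilde u-u)\cdot z_\iota'+\tilde v-v}{s}.$$
Given $(u,v)$, the pair $(\alpha,\beta)$ has density at most $Cs^{(d+1)/2}$. Moreover,
$$\langle\eta_\iota,\tilde\phi\rangle=c_2^2s^{(d+5)/2}\int\big\{\zeta(\mathsf x')\,k_1(\alpha\cdot\mathsf x'+\beta)+\tilde\xi_\iota\,\zeta(\mathsf x')^2\,k_2(\alpha\cdot\mathsf x'+\beta)\big\}\,d\mathsf x',$$
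where
$$k_1(\tau)=\int\eta(x)\rho(x-\tau)\,dx,\qquad k_2(\tau)=\int\eta(x)\eta(x-\tau)\,dx.$$

By the choice of $\eta$ and $\rho$, both $k_1$ and $k_2$ are $d$th derivatives of smooth compactly supported functions. Integrating by parts $d$ times in the direction of $\alpha$ gives
$$|\langle\eta_\iota,\tilde\phi\rangle|\le Cs^{(d+5)/2}(1+|\alpha|)^{-d}\,1\{|\beta|\le C(1+|\alpha|)\}.$$
Since $p\ge2$, the integral $\int_{\mathbb R^{d-1}}(1+|\alpha|)^{1-dp}\,d\alpha$ is finite. Thus (20) gives
$$\mathcal D\le C\,s^{-(d-1)/2}\,s^{(d+1)/2}\,s^{p(d+5)/2}=Cs^{1+p(d+5)/2}.$$
By the choice of $s$, the product $m\mathcal D$ is small when $c_1$ is small. Step 3 now gives a minimax risk of at least $cws\asymp n^{-\alpha_p}$, which proves (a). ∎

## References

Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18.

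Balázs, G., György, A., and Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.

Bertsimas, D. and Mundru, N. (2021). Sparse convex regression. *INFORMS J. Comput.*, 33.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.

Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57.

Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.

Davies, P. L., Kovac, A., and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.*, 37.

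Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity*, 6.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9.

Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17.

Ghosal, P. and Sen, B. (2017). On univariate convex regression. *Sankhyā A*, 79.

Guo, K. and Labate, D. (2007). Optimally sparse multidimensional representation using shearlets. *SIAM J. Math. Anal.*, 39.

Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 177.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*, 52.

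Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

Liao, Z., Dai, S., Lim, E., and Kuosmanen, T. (2024). Overfitting reduction in convex regression. arXiv:2404.09528.

Lim, E. (2025). Convex regression with a penalty. arXiv:2509.19788.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30.

Mazumder, R., Choudhury, A., Iyengar, G., and Sen, B. (2019). A computational framework for multivariate convex regression and its variants. *J. Amer. Statist. Assoc.*, 114.

Mukherjee, R. and Sen, B. (2019). On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. *Electron. J. Stat.*, 13.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

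Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3.

Seeger, A., Sogge, C. D., and Stein, E. M. (1991). Regularity properties of Fourier integral operators. *Ann. of Math.*, 134.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
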